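# Uniqueness and size-independent stability of Basis Pursuit coefficients for generic translation invariant dictionaries and noisy images

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the coefficients computed by Basis Pursuit Denoising when the dictionary consists of the translates of finitely many small filters. No sparsity or incoherence is assumed. For almost every filter bank, we prove that the solution is unique for all data and all image sizes.

Suppose in addition that the dictionary spans uniformly in the image size, and that the datum is a bounded image plus white Gaussian noise. Then, with high probability, a small optimization error per pixel forces a small coefficient error per pixel. The modulus is logarithmic and does not depend on the image size. With slightly randomized weights in the $l^1$ norm, and a residual level bounded below, we obtain a power modulus for every uniformly spanning filter bank, including the local cosine one.

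**AMS Classification:** 90C25, 90C31, 65K05, 62J07, 94A08

**Keywords:** Basis Pursuit, convolutional sparse coding, uniqueness, error bound

## 1 Introduction

### 1.1 Recollection on the model

Given atoms $(\psi_i)_{i\in I}$ in $\mathbb R^N$, write $\Psi\lambda=\sum_i\lambda_i\psi_i$. Malgouyres and Zeng [10] study the model

$$(D)\qquad \min_{\lambda\ge0}\ \langle c,\lambda\rangle\quad\text{under the constraint }\ \|\Psi\lambda-v\|\le\tau ,$$

whose penalized form, for $\gamma>0$, is

$$(L)\qquad \min_{\lambda\ge0}\ F(\lambda),\qquad F(\lambda)=\tfrac12\|\Psi\lambda-v\|^2+\gamma\langle c,\lambda\rangle .$$

Here $\|\cdot\|$ is the unnormalized Euclidean norm. The weights $c_i$ equal $1$, except in Theorem 3, where they lie in $[1,2]$.

As in the experiments of [10], our dictionary is translation invariant. Images are functions on $(\mathbb Z/n\mathbb Z)^d$, so that $N=n^d$. A *filter bank* $\varphi=(\varphi_1,\dots,\varphi_p)$ consists of nonzero real functions on $\{0,\dots,q-1\}^d$, with $q\le n$. The atoms are the translates $\varphi_k(\cdot-x)$ and, for a prescribed set of values of $k$, their opposites. We write $k_i$ and $x_i$ for the filter and the position of atom $i$, and call $x_i+\{0,\dots,q-1\}^d$ its *window*. When all opposites are present, the dictionary is *symmetrized*, and the models are the usual signed ones.

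Compression, separation and classification use the coefficients $\lambda$ themselves. Two obstacles to controlling them are pointed out in [10]. The optimal set $\mathcal S$ is not known to be a single point, and the energy is not elliptic. Accordingly, [10, Proposition 1] proves only that the distance from the iterates to $\mathcal S$ tends to zero. It leaves open whether, on a large image, an almost optimal decomposition resembles the optimal one.

The standard arguments do not settle this. The dictionary has only $pq^d$ parameters, however large $N$ is. When $p\ge2$ it also has many short linear relations, such as $\varphi_1*\varphi_2-\varphi_2*\varphi_1=0$, which no perturbation of the filters removes.

### 1.2 Results

**Theorem 1.** *Assume that the $pq^d$ entries of $\varphi$ are algebraically independent over $\mathbb Q$, which holds for almost every $\varphi$. For every $n\ge q$ and every $v$, problem $(L)$ has a unique solution for every $\gamma>0$. So has $(D)$ for every $\tau\ge0$ for which it is feasible. The atoms used by the solution are linearly independent. The same holds if $v$ and the atoms are restricted to any subset of the pixels.*

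For stability we need a version of the standing hypothesis of [10] that is uniform in the size:

$$(H)\qquad \text{there is }K\text{ such that, for all }n\text{ and }w,\qquad \big(\forall i,\ \langle w,\psi_i\rangle\le1\big)\ \Rightarrow\ \|w\|_\infty\le K .$$

A symmetrized dictionary satisfies $(H)$ as soon as the Fourier transforms of its filters have no common zero. Indeed, Wiener's lemma then writes the Dirac mass as an absolutely summable combination of atoms. This condition is open, and the local cosine filters satisfy it.

The datum will be a *noisy image*

$$v=v_0+\sigma g,\qquad \|v_0\|_\infty\le1,\qquad \sigma>0,\tag{1}$$

where $g$ is a standard Gaussian vector and $v_0$ is otherwise arbitrary.

Let $\lambda^*$ be the solution. We call $\lambda\ge0$ an *$\varepsilon$-solution* of $(D)$ if

$$\|\Psi\lambda-v\|\le\tau+\varepsilon\sqrt N\qquad\text{and}\qquad\langle c,\lambda\rangle\le\langle c,\lambda^*\rangle+\varepsilon N .$$

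We call it an $\varepsilon$-solution of $(L)$ if $F(\lambda)\le F(\lambda^*)+\varepsilon N$.

Throughout, $C$ denotes a large constant which may change from line to line. It depends on the filter bank and its signs, on $\sigma$ and, for $(L)$, on $\gamma$. It never depends on $n$, $v_0$, $\tau$ or $\delta$.

**Theorem 2.** *For almost every filter bank satisfying $(H)$, there is $C$ with the following property. Consider $(D)$ with a fixed $\tau>0$, or $(L)$, for the datum (1), and let $0<\delta\le1/2$. With probability at least $1-C\exp(-\delta^CN)$, every $\varepsilon$-solution with $\varepsilon=\exp(-\delta^{-C})$ satisfies*

$$\|\lambda-\lambda^*\|_1\le\delta N .\tag{2}$$

Thus the coefficient error per pixel is at most $(\log\frac1\varepsilon)^{-1/C}$. We do not know whether the logarithm can be replaced by a power in Theorem 2. It can if the weights are perturbed, and the filters then need not be generic.

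**Theorem 3.** *Take any filter bank satisfying $(H)$. Let the $c_i$ be independent, uniform on $[1,1+\beta]$ with $0<\beta\le1$, and independent of $g$. Consider $(D)$ with $\tau\ge\tau_0\sqrt N$, where $\tau_0>0$, or $(L)$, for the datum (1). The solution is almost surely unique.*

*There is $C$, depending also on $\beta$ and $\tau_0$, such that the following holds for $0<\delta\le1/2$ and $N\ge\delta^{-C}$. With probability at least $1-\delta$, every $\varepsilon$-solution with $\varepsilon=\delta^C$ satisfies (2).*

### 1.3 Sketch of the paper

Section 2 contains the proofs. Modulating the filters shows that no minimal relation between atoms has zero cost (Section 2.2). This gives Theorem 1. It also implies that the almost flat directions of the energy lie near a space whose dimension is a small fraction of $N$. Because of the noise, many coefficients are close to zero (Section 2.3). The sign constraints then forbid a long displacement in any such space (Section 2.4). Theorems 2 and 3 follow in Sections 2.5 and 2.6.

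Section 3 gives consequences for algorithms and for infinite images. It then shows that genericity cannot be dropped from Theorem 1, nor noise from Theorem 2, and compares our statements with existing ones.

## 2 Building the estimate

### 2.1 Dual formulation

Assume $(H)$ and $c\in[1,2]^I$, and set

$$P=\{w:\ \langle w,\psi_i\rangle\le c_i\ \ \forall i\}.$$

Every $w\in P$ satisfies $\|w\|_\infty\le2K$. The atoms positively span $\mathbb R^N$, so $(D)$ is strictly feasible when $\tau>0$. Its value is

$$\max_{w\in P}\ \langle v,w\rangle-\tau\|w\|,\tag{3}$$

which is the predual problem of [10].

If $\|v\|\le\tau$, the solution of $(D)$ is $0$ and we put $w=0$. Otherwise $\lambda^*\ge0$ is optimal if and only if there are $w$ and $\gamma>0$ such that $\gamma\|w\|=\tau$ and

$$v-\Psi\lambda^*=\gamma w,\qquad s_i:=c_i-\langle w,\psi_i\rangle\ge0,\qquad s_i\lambda_i^*=0\quad\forall i.\tag{4}$$

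The solutions of $(L)$ are characterized by (4) with the given $\gamma$. In both cases the residual is unique by strict convexity, and hence so are $\gamma$ and $w$. We call $s_i$ the *slack* of atom $i$, and $J=\{i:s_i=0\}$ the *active set*.

**Proposition 1.** *There is $a>0$, depending only on the filter bank and $K$, such that every solution satisfies*

$$\lambda_i^*\le4K\sum_xe^{-a\,\mathrm{dist}(x,x_i)}|v(x)|\qquad\forall i,$$

*where dist is the sup-distance on the torus. In particular, $\|\lambda^*\|\le C\|v\|$.*

*Proof.* We may assume $\lambda^*\neq0$. Let $f(x)=e^{-a\,\mathrm{dist}(x,x_i)}$. On the window of atom $j$ we have $|f-f(x_j)|\le(e^{aq}-1)f(x_j)$. Choose $a$ such that $2K(e^{aq}-1)\max_k\|\varphi_k\|_1\le\frac12$. By (4),

$$\sum_jf(x_j)\lambda_j^*\le\sum_j\lambda_j^*f(x_j)\langle w,\psi_j\rangle\le\langle fw,\Psi\lambda^*\rangle+\tfrac12\sum_jf(x_j)\lambda_j^* .$$

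Moreover,

$$\langle fw,\Psi\lambda^*\rangle=\langle fw,v\rangle-\gamma\langle fw,w\rangle\le2K\langle f,|v|\rangle .$$

This gives the first claim. Young's inequality gives the second. □

### 2.2 Modulating the filters

In this section $c_i=1$, and $(H)$ is not used. A *circuit* is a minimal linearly dependent family of atoms. It carries a relation $\sum z_i\psi_i=0$, which is unique up to a factor.

**Proposition 2.** *Let the entries of $\varphi$ be algebraically independent, and restrict the atoms to any set of pixels. Let $Z\subset I$ be a circuit in which the pairs $(k_i,x_i)$ are distinct. Then its relation satisfies $\sum_{i\in Z}z_i\ne0$.*

*Proof.* Let $B(\varphi)$ be the matrix $\Psi_Z(\varphi)$ with a row of ones appended. Suppose that $\sum z_i=0$. Then $B(\varphi)z=0$, so all minors of $B(\varphi)$ of order $\#Z$ vanish. They are integer polynomials in the entries of $\varphi$, and so they vanish identically. Therefore $B(\varphi')$ has a nontrivial kernel for every *complex* filter bank $\varphi'$.

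Take a character $\chi$ of $(\mathbb Z/n\mathbb Z)^d$ and nonzero numbers $t_1,\dots,t_p$, and put $\varphi_k'=t_k^{-1}\chi\varphi_k$. The new atoms are

$$\psi_i'(y)=\chi(y)\,\psi_i(y)\,\big(t_{k_i}\chi(x_i)\big)^{-1}.$$

So $\Psi_Z(\varphi')$ is obtained from $\Psi_Z(\varphi)$ by rescaling rows and columns. Its kernel is the line spanned by $(t_{k_i}\chi(x_i)z_i)_{i\in Z}$. This line must be the kernel of $B(\varphi')$, whence

$$\sum_{i\in Z}t_{k_i}\chi(x_i)z_i=0 .$$

As the $t_k$ are arbitrary, $\sum_{i:k_i=k}\chi(x_i)z_i=0$ for all $k$ and $\chi$. Fourier inversion gives $z=0$, a contradiction. □

Notice that the argument does not require knowing which families are circuits.

*Proof of Theorem 1.* Solutions exist by coercivity, and they all have the same reconstruction $y=\Psi\lambda$. For $(L)$ this is strict convexity. For $(D)$, the midpoint of two solutions with different reconstructions would be nonzero and strictly feasible, and could be scaled down.

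The solutions therefore minimize $\sum\lambda_i$ under $\lambda\ge0$ and $\Psi\lambda=y$. By linear programming duality, there is a $w$ such that they are all supported in $\{i:\langle w,\psi_i\rangle=1\}$. This set contains no pair of opposite atoms. A circuit in it would satisfy

$$\sum z_i=\langle w,\Psi z\rangle=0,$$

contradicting Proposition 2. So its atoms are independent, and $y$ determines $\lambda$. □

The proof shows that every active set is independent. We need a quantitative and local form of this fact.

For $q\le r\le n$, partition $\{0,\dots,n-1\}^d$ into *boxes* whose sides lie between $r$ and $2r$. An atom is *inner* to a box if its window lies in that box without wrapping around. At most $CN/r$ atoms are inner to no box.

Given $w\in P$ and $0<\rho<1$, let $A=\{i:s_i\le\rho\}$. A box is *$\rho$-regular* if

$$\|\Psi z\|\ge\rho\|z\|$$

for every $z$ supported on the atoms of $A$ that are inner to it. We use the same definition for general weights.

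**Proposition 3.** *For almost every $\varphi$ there is $C$ such that, for all $n$, $r$ and $w\in P$, every box is $\rho$-regular with $\rho=\exp(-Cr^{2d})$.*

The proof is in the Appendix.

### 2.3 The law of the coefficients given the dual solution

In Sections 2.3 and 2.4 we assume $(H)$ and (1). We also fix weights for which every active set is linearly independent.

An atom's window meets a bounded number of other windows. We can therefore color the atoms with $C$ colors so that atoms of one color have disjoint windows. Put

$$m_i=\lambda_i^*-\sigma\,\frac{\langle g,\psi_i\rangle}{\|\psi_i\|^2}.\tag{5}$$

**Proposition 4.** *Fix a color. Condition on $(\gamma,w)$, with $J\neq\emptyset$, and on the coefficients $\lambda_j^*$ of all other colors. For the $i\in J$ of the fixed color, the $m_i$ are then determined, and the $\lambda_i^*$ are independent. The law of $\lambda^*_i$ is $\mathcal N(m_i,\sigma^2/\|\psi_i\|^2)$ conditioned to be positive.*

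*Proof.* Fix $J$ and let $G=\Psi_J^T\Psi_J$. Write $v=y+\Psi_J\xi$, where $y$ is orthogonal to the range of $\Psi_J$. If the active set is $J$, then (4) gives

$$\gamma w=y+\gamma\Psi_JG^{-1}c_J,\qquad \lambda_J^*=\xi-\gamma G^{-1}c_J .\tag{6}$$

In $(L)$, $\gamma$ is given. In $(D)$, it is determined by

$$\gamma^2\langle c_J,G^{-1}c_J\rangle=\tau^2-\|y\|^2 .\tag{7}$$

Hence $(J,y)$ and $(\gamma,w)$ determine each other.

Since (4) is sufficient for optimality, the data with this pair $(J,y)$ are the points $\gamma w+\Psi_J\lambda$ with $\lambda\ge0$, except possibly $\lambda=0$. By Fubini's theorem, the conditional density of $\lambda_J^*$ on the positive orthant is proportional to

$$\exp\Big(-\frac{\|\gamma w+\Psi_J\lambda-v_0\|^2}{2\sigma^2}\Big).$$

Atoms of one color are orthogonal. Once the other coordinates are fixed, this density factorizes, and completing the squares gives (5). □

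The density of this truncated Gaussian is at most $C(1+(m_i)_-)$, by the usual bound on the Mills ratio. Also, $(m_i)_-\le C|\langle g,\psi_i\rangle|$. Therefore

$$\mathbb E\,\#\{i\in J:\lambda_i^*\le t\}\le CtN\qquad\forall t\ge0 .\tag{8}$$

In the other direction, let $M\ge1$ and $0\le t\le1$. Under the conditioning of Proposition 4,

$$m_i\le M\quad\Longrightarrow\quad\mathbb P(\lambda_i^*\le t)\ge t\,e^{-CM^2}.\tag{9}$$

Indeed, the truncated law is stochastically increasing in $m_i$. For $m_i=M$, its density on $[0,1]$ is at least $e^{-CM^2}$.

### 2.4 The sign constraints block the flat directions

Write $z_-=\max(-z,0)$, and let $\mathrm{dist}_1$ denote the $l^1$ distance.

**Proposition 5.** *There is a constant $C_1$ such that the following holds for $0<\delta\le1/2$ and $\kappa=\delta^{C_1}$. Let $V\subset\mathbb R^I$ be a subspace of dimension at most $\kappa^2N$, chosen from a finite family as a measurable function of $w$.*

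*Outside an event of probability $Ce^{-\kappa N/8}$, we have $\|v\|^2\le CN$, and every $z$ such that*

$$\lambda^*+z\ge0,\qquad\|z\|_1\le N/\kappa,\qquad\mathrm{dist}_1(z,V)\le\kappa N/2\tag{10}$$

*satisfies $\|z_-\|_1\le\delta N/4$.*

*Proof.* We first discard the large coefficients. By Proposition 1 and (5), both $\lambda_i^*$ and $m_i$ are bounded above by

$$Y_i=C\sum_xe^{-a\,\mathrm{dist}(x,x_i)}\big(1+|g(x)|\big).$$

We have $\mathbb EY_i\le C$, and the map $g\mapsto(Y_i)_i$ is $C$-Lipschitz for the Euclidean norms. By Gaussian concentration, we can choose $M=C\sqrt{\log(1/\delta)}\geq1$ such that $\sum_i2(Y_i-M/2)_+$ has mean at most $\delta N/20$. This sum is a $C\sqrt N$-Lipschitz function of $g$. So, outside an event of probability $2e^{-\delta^2N/C}$,

$$\|v\|^2\le CN\qquad\text{and}\qquad\sum_{i:Y_i>M}Y_i\le\delta N/10 .\tag{11}$$

We next discretize $V$. Its $l^1$ ball of radius $2N/\kappa$ has a $\kappa N/2$-net of cardinality at most

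$$(1+8/\kappa^2)^{\kappa^2N}\le e^{\kappa N/8},$$

if $C_1$ is large enough. We fix one such net for each possible $V$.

Suppose that (11) holds, and that some $z$ satisfies (10) and $\|z_-\|_1>\delta N/4$. Some point of the net is within $\kappa N$ of $z$. Let $h$ be the negative part of that point. Since $z_-\le\lambda^*$,

$$\sum_i(h_i-\lambda_i^*)_+\le\kappa N\qquad\text{and}\qquad\sum_i\min(h_i,\lambda_i^*)\ge\delta N/5 .\tag{12}$$

By (11), the indices $i\in J$ with $Y_i\le M$ contribute at least $\delta N/10$ to the second sum. Hence there is a color for which the set

$$T=\{i\in J\text{ of this color}:\ m_i\le M\}$$

satisfies

$$\sum_{i\in T}\min(h_i,1)\ge\frac{\delta N}{CM}.\tag{13}$$

We now show that (12) and (13) are unlikely to hold together. Condition on $(\gamma,w)$, fix a point of the net and a color, and condition further as in Proposition 4. Then $h$, $T$ and the validity of (13) are determined.

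The variables $X_i=(\min(h_i,1)-\lambda_i^*)_+$, for $i\in T$, are independent and lie in $[0,1]$. By (9),

$$\mathbb EX_i\ge\tfrac14e^{-CM^2}\min(h_i,1)^2 .$$

If (13) holds, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{i\in T}X_i\ \ge\ e^{-CM^2}\frac{\delta^2}{CM^2}N\ \ge\ 2\kappa N,$$

for $C_1$ large enough. The first inequality of (12) requires $\sum X_i\le\kappa N$. By Chernoff's bound, this has probability at most $e^{-\kappa N/4}$. A union bound over the net and the colors ends the proof. □

### 2.5 The estimate for generic filters

We keep the assumptions of Section 2.3.

**Proposition 6.** *For $0<\delta\le1/2$ there is an integer $r$, with $q\le r\le\delta^{-C}$, such that the following holds for $n\ge r$ and $0<\rho<1$. Outside an event of probability $C\exp(-\delta^CN)$, we have $\|v\|^2\le CN$ and this implication: if at most $N/r^{d+1}$ boxes fail to be $\rho$-regular, then every $\varepsilon$-solution with $\varepsilon=\delta^C\rho^4$ satisfies (2).*

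*Proof.* Let $A_1$ consist of the atoms of $A$ that are inner to a regular box, and let $A_0=A\setminus A_1$. Under the assumption on the boxes, $\#A_0\le CN/r$. We take $r=\lceil C/\kappa^2\rceil$, so that $\#A_0\le\kappa^2N$.

The matrix $\Psi_{A_1}$ is block diagonal, with one block for each regular box. It therefore has a left inverse $R$ whose norm from $l^1$ to $l^1$ is at most $Cr^d/\rho$. Define

$$V=\{\zeta-R\Psi\zeta:\ \zeta\text{ supported on }A_0\},$$

and put $V=\{0\}$ if too many boxes are irregular. This space depends only on $A$, which is a function of $w$. We work on the event provided by Proposition 5.

Let $\lambda$ be an $\varepsilon$-solution and $z=\lambda-\lambda^*$. Since $1\le c_i\le2$,

$$\|z\|_1\le3\|z_-\|_1+\langle c,z\rangle .\tag{14}$$

In problem $(D)$, if $\|\lambda^*\|_1\le\delta N/4$, then (14) already gives (2). We exclude this case. The relations (4) give

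$$\sum_is_i\lambda_i=\langle c,z\rangle-\langle w,\Psi z\rangle,\tag{15}$$

$$\|\Psi z\|^2+2\gamma\sum_is_i\lambda_i=\|v-\Psi\lambda\|^2-\|v-\Psi\lambda^*\|^2+2\gamma\langle c,z\rangle .\tag{16}$$

For $(L)$, the right-hand side of (16) is at most $2\varepsilon N$. For $(D)$, we have $\tau\le\|v\|\le C\sqrt N$ and

$$\gamma\langle c,\lambda^*\rangle=\langle\gamma w,v-\gamma w\rangle\le\|v\|^2/4 .$$

So $\gamma\le C/\delta$, and the right-hand side of (16) is at most $C\varepsilon N/\delta$. Using also (15) and $\|w\|_\infty\le2K$, we obtain in both cases

$$\|\Psi z\|_1\le\eta N,\qquad\sum_is_i\lambda_i\le\eta N,\qquad\langle c,z\rangle\le\eta N,\qquad\text{with }\eta=C\sqrt{\varepsilon/\delta}.\tag{17}$$

Outside $A$ we have $\lambda_i^*=0$ and $s_i>\rho$. Hence $\|z_{A^c}\|_1\le\eta N/\rho$. Since $z_{A_1}=R\Psi z_{A_1}$,

$$z-\big(z_{A_0}-R\Psi z_{A_0}\big)=z_{A^c}+R\big(\Psi z-\Psi z_{A^c}\big).$$

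It follows that

$$\mathrm{dist}_1(z,V)\le Cr^d\rho^{-2}\eta N\le\kappa N/2,$$

provided $\varepsilon=\delta^C\rho^4$ with $C$ large enough.

By (14) and Proposition 1, we also have $\|z\|_1\le3\|\lambda^*\|_1+\eta N\le CN$. This is at most $N/\kappa$ if $C_1$ was taken large enough. Thus (10) holds, and Proposition 5 gives $\|z_-\|_1\le\delta N/4$. Now (14) and (17) give (2). □

*Proof of Theorem 2.* For almost every $\varphi$, all active sets are independent and Proposition 3 applies. Use Proposition 6 with

$$\rho=\exp(-Cr^{2d})\ge\exp(-\delta^{-C}).$$

All boxes are then regular, and the result follows for $n\ge r$. For $n<r$, the stated probability bound is vacuous once $C$ is large enough. □

### 2.6 The estimate for random weights

*Proof of Theorem 3.* A circuit contained in an active set satisfies $\sum c_iz_i=\langle w,\Psi z\rangle=0$. There are finitely many circuits, so almost surely none satisfies this equation. All active sets are then independent. The solution is unique, and Proposition 6 applies conditionally on $c$.

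It remains to count the irregular boxes. There are none in the trivial case $\|v\|\le\tau$ of $(D)$, which we leave aside. An irregular box is of one of two kinds:

1. it has an inner atom with $0<s_i\le\rho$;
2. its inner active atoms carry a unit vector $z$ with $\|\Psi z\|<\rho$.

For the first kind, fix $v$ and all weights except $c_i$. If $s_i>0$, then increasing $c_i$ preserves (4). So $w$ is the same for all values of $c_i$ for which $s_i>0$. The event $0<s_i\le\rho$ thus confines $c_i$ to an interval of length $\rho$, and has probability at most $\rho/\beta$.

For the second kind, the vectors $z$ of different boxes have disjoint supports, and so have their images. The number of these boxes is therefore at most the number $\nu$ of eigenvalues of $G=\Psi_J^T\Psi_J$ below $\rho^2$.

By (8), $\lambda_J^*>0$ almost surely. The active set is then locally constant as a function of $c$, and we may differentiate (6) and (7). This gives $\partial\lambda_J^*/\partial c_J=-\gamma\Gamma$, where

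$$\Gamma=G^{-1}\ \text{ for }(L),\qquad\quad\Gamma=G^{-1}-\frac{G^{-1}c_Jc_J^TG^{-1}}{\langle c_J,G^{-1}c_J\rangle}\ \text{ for }(D).$$

In both cases $\Gamma$ is positive semidefinite, and has at least $\nu-1$ eigenvalues above $\rho^{-2}$. For $(D)$, moreover, $\gamma=\tau/\|w\|\ge\tau_0/(2K)$. Hence

$$\nu\le1+C\rho^2\sum_i\Big|\frac{\partial\lambda_i^*}{\partial c_i}\Big| .$$

Comparing the optimal solutions for two values of $c_i$ shows that $\lambda_i^*$ is nonincreasing in $c_i$. It takes its values in $[0,Y_i]$, and $Y_i$ does not depend on $c$. So

$$\mathbb E\Big|\frac{\partial\lambda_i^*}{\partial c_i}\Big|\le\frac{\mathbb EY_i}{\beta}\le C .$$

The expected number of irregular boxes is thus at most $1+C\rho N$. By Markov's inequality, their number exceeds $N/r^{d+1}$ with probability at most $r^{d+1}(1/N+C\rho)$.

Take $\rho=\delta^C$ and $N\ge\delta^{-C}$, with $C$ large. Then $n\ge r$, and both this probability and the exceptional probability of Proposition 6 are at most $\delta/2$. That proposition gives the result. □

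## 3 Consequences and examples

### 3.1 Convergence of the algorithms

Consider the proximal point algorithm of [10, Table 1], with exact inner solves. After a rescaling by $\tau$, it reads

$$u^0=0,\qquad u^{m+1}=\arg\min_{u\in P}\ \alpha\|u-u^m\|^2+\tau\|u\|-\langle v,u\rangle ,$$

and it returns a Kuhn–Tucker vector $\lambda^m$ of this problem.

For $(L)$, consider iterative thresholding [6], with $\Lambda=2\sum_k\|\varphi_k\|_1^2\ge\|\Psi\|^2$:

$$\mu^0=0,\qquad\mu^{m+1}=\Big(\mu^m+\Lambda^{-1}\big(\Psi^T(v-\Psi\mu^m)-\gamma c\big)\Big)_+ .$$

**Corollary 1.** *Assume the hypotheses of Theorem 2 or of Theorem 3, and take $\varepsilon$ as there. With the probability stated there, all of the following vectors satisfy (2).*

1. *For $(D)$: the iterates $\lambda^m$ with $m\ge C(\alpha/\varepsilon)^2$.*
2. *For $(D)$: the solution for any datum $v'$ with $\|v'-v\|\le\varepsilon\sqrt N/C$. The datum $v'$ may depend on the noise.*
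3. *For $(L)$: the iterates $\mu^m$ with $m\ge C/\varepsilon$.*

*Proof.* It suffices to check that these vectors are $\varepsilon$-solutions.

For the first item, let $\Delta_m=\|u^{m+1}-u^m\|$. Proximal maps are firmly nonexpansive, so $\Delta_m$ is nonincreasing and $\sum\Delta_m^2\le\|w\|^2\le4K^2N$. Thus $\Delta_m\le2K\sqrt{N/(m+1)}$. The optimality conditions give $\|v-\Psi\lambda^m\|\le\tau+2\alpha\Delta_m$ and

$$\langle c,\lambda^m\rangle=\langle u^{m+1},\Psi\lambda^m\rangle\le\langle v,u^{m+1}\rangle-\tau\|u^{m+1}\|+4\alpha K\sqrt N\Delta_m .$$

We conclude with (3).

The second item holds because (3) is a $2K\sqrt N$-Lipschitz function of $v$.

The third follows from the bound $F(\mu^m)-F(\lambda^*)\le\Lambda\|\lambda^*\|^2/(2m)$ of [4, Theorem 3.1]. Indeed, on the event used in Section 2, $\|\lambda^*\|^2\le C\|v\|^2\le CN$. □

The number of iterations needed to reach the coefficients therefore does not grow with the image. Each entry of $\mu^m$ depends only on the pixels within distance $mq$. So, at a fixed accuracy per pixel, the coefficients are local functions of the image and of the weights, and they can be computed in $O(N)$ operations.

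The $l^0$ criterion of [10] is also controlled, after thresholding. If $\lambda$ satisfies (2), then $\{i:\lambda_i>\sqrt\delta\}$ differs from the support of $\lambda^*$ in at most

$$\sqrt\delta\,N+\#\{i:0<\lambda_i^*\le2\sqrt\delta\}$$

indices. By (8), the last term has mean at most $C\sqrt\delta\,N$.

### 3.2 The decomposition of an infinite image

Let $v_0$ be a stationary random field on $\mathbb Z^d$ bounded by $1$. Let $g$ be an independent Gaussian white noise, and $v=v_0+\sigma g$ with $\sigma>0$. A nonnegative random coefficient field $\lambda$ is *admissible* if $(\lambda,v)$ is stationary and $\lambda$ has finite second moments. Its energy per pixel is

$$\mathcal E(\lambda)=\mathbb E\Big[\tfrac12(\Psi\lambda-v)(0)^2+\gamma\sum_{i:x_i=0}\lambda_i\Big].$$

**Corollary 2.** *For almost every filter bank satisfying $(H)$, $\mathcal E$ has a unique admissible minimizer. It is a function of $v$ that commutes with translations, and each coefficient of $\mu^m$ converges to it in $L^1$.*

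*Proof.* Restrict the fields to $\{0,\dots,n-1\}^d$, viewed as a torus, and let $\lambda_n^*$ solve $(L)$ there. For admissible $\lambda$, boundary terms are negligible, so $\mathbb EF(\lambda)/N\to\mathcal E(\lambda)$.

For fixed $m$, the iterates on $\mathbb Z^d$ and on the torus agree outside a boundary layer of fixed width. On the torus, $\|\mu^m\|\le2\|\lambda_n^*\|$ by nonexpansiveness, and $\mathbb E\|\lambda_n^*\|^2\le CN$. Hence the fields $\mu^m$ are admissible, with second moments bounded uniformly in $m$. Moreover, for every admissible $\lambda$,

$$\mathcal E(\mu^m)-\frac Cm\le\liminf_n\frac{\mathbb EF(\lambda_n^*)}N\le\limsup_n\frac{\mathbb EF(\lambda_n^*)}N\le\mathcal E(\lambda).$$

So both $\mathbb EF(\lambda_n^*)/N$ and $\mathcal E(\mu^m)$ converge to $\inf\mathcal E$.

Take $\delta$ and $\varepsilon$ as in Theorem 2, and suppose that $\mathcal E(\lambda)<\inf\mathcal E+\varepsilon^2$. For large $n$, Markov's inequality shows that the restriction of $\lambda$ is an $\varepsilon$-solution with probability at least $1-\varepsilon$. We apply Theorem 2 conditionally on $v_0$, and the Cauchy–Schwarz inequality on the exceptional event. This gives

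$$\limsup_n\frac{\mathbb E\|\lambda-\lambda_n^*\|_1}{N}\le\delta+C'\sqrt\varepsilon ,$$

where $C'$ depends on $\lambda$ only through its second moments.

By the triangle inequality and stationarity, $(\mu^m)$ is Cauchy in $L^1$ at each index, and any minimizer equals its limit. The limit is admissible and minimizing by Fatou's lemma. □

### 3.3 The role of the hypotheses

We use the following observation. Suppose that $P$ is bounded and that some point of $P$ has $N+j$ active atoms, with $j\geq1$. These atoms are also active at some vertex $w$ of $P$, whose active set $J$ spans $\mathbb R^N$. The data

$$v=\tau\frac w{\|w\|}+\Psi_J\lambda,\qquad\lambda>0,$$

form an open set. By (4), for these data the optimal set of $(D)$ has dimension $\#J-N\ge j$.

**The local cosine dictionary.** Take the 64 orthonormal $8\times8$ DCT-II filters, symmetrized as in [10]. Let $n\ge8$ be a multiple of $4$, and put

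$$w(x,y)=\tfrac18+\tfrac14\cos(\pi x/2).$$

On every window, $w$ has squared norm $3$. Its coefficient of frequency $(0,0)$ is $1$, and its coefficient of frequency $(4,0)$ is $\pm1$. By Parseval's identity, all other coefficients have modulus at most $1$. So $w\in P$, with at least $2N$ active atoms.

*For every $\tau>0$, $\mathcal S$ thus has dimension at least $N$ on a nonempty open set of images.* The caution of [10] was justified. Almost any perturbation of the filters, or of the weights, removes this degeneracy.

**Mirror symmetry.** Theorem 1 does not extend to larger symmetry groups. Suppose that $P$ is bounded, and that the dictionary is invariant under a reflection of the pixel grid which fixes some pixel but no atom.

The symmetric images form a space of dimension larger than $N/2$. A vertex of its intersection with $P$ has more than $N/2$ mirror pairs of active atoms. Uniqueness therefore fails on an open set of images, whatever the filters.

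**Images without noise.** Let $d=q=p=2$, and symmetrize the dictionary. Take $\varphi_2$ near the Dirac mass, so that $(H)$ holds. Take $\varphi_1$ near the filter with Fourier transform $1+e^{i\xi_1}+e^{i\xi_2}$. This transform has a transversal zero at $(2\pi/3,-2\pi/3)$, which persists under perturbation.

Let $v\equiv1$ and $\tau=\sqrt N/2$, and let $b$ be the sum of the entries of $\varphi_1$. Then $w\equiv1/b$. The solution $\lambda^*$ equals $1/(2b)$ on the positive translates of $\varphi_1$, and $0$ elsewhere.

Let $\xi^{(n)}$ be a frequency of the torus within $O(1/n)$ of the zero, and put

$$\lambda_i=\lambda_i^*\big(1+\cos\langle\xi^{(n)},x_i\rangle\big).$$

This is an $O(1/n)$-solution, and yet $\|\lambda-\lambda^*\|_1\ge N/(4b)$. So, when $\sigma=0$, no size-independent modulus exists, for an open set of filter banks.

### 3.4 Existing results and comparison

The usual generic uniqueness theorem for the Lasso assumes that the columns are in general position. This holds almost surely when all the entries of the matrix have a joint density [14]. It fails for every bank of $p\ge2$ filters once $n$ is large, since about $pr^d$ atoms live in a box of $r^d$ pixels. Schneider and Tardivel [13] characterize uniqueness for all data by a condition on faces. Proposition 2 verifies a condition of this kind using only the $pq^d$ available parameters.

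For convolutional dictionaries, the closest results are those of Papyan, Sulam and Elad [12]. They prove uniqueness and stability when each local group of coefficients has fewer than $\frac12(1+1/\theta)$ nonzero entries, or a fraction of this number, where $\theta$ is the coherence. Two shifts of the constant $8\times8$ filter already give $\theta\ge7/8$, which allows only one atom per group. Their results also recover a planted decomposition. Ours concern the solution of the model, and hold at every density.

For matrices with independent Gaussian entries, a size-independent relation between approximate optimality and coefficient error is a step in the analysis of Bayati and Montanari [3]. For a fixed matrix, the error bounds of Hoffman [8] and of Luo and Tseng [9] apply, but their constants depend on the matrix. The last example of Section 3.3 shows that such deterministic bounds cannot be uniform in $n$.

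Property (2) is a quantitative form of what Aldous [1] calls asymptotic essential uniqueness (see also [2]). Several tools in our proof have precedents:

- The change of variables of Proposition 4 is close to estimator augmentation [16].
- The use of random weights to avoid small slacks is an isolation argument, as in [5, 11].
- Counting small eigenvalues by averaging a monotone quantity follows Wegner's idea [15].

The bounded-depth approximation in Corollary 1 is of the kind sought by unrolled sparse coding [7]. We are not aware of earlier statements of Theorems 1–3.

## Appendix: proof of Proposition 3

We begin with an elementary estimate. Let $\Pi$ be a nonzero integer polynomial of degree at most $D$ in $\ell$ variables, and let $0<t\le1$. Then

$$\mathrm{vol}\{x\in[-R,R]^\ell:\ |\Pi(x)|<t^D\}\le2Dt(2R)^{\ell-1}.\tag{18}$$

This follows by induction on $\ell$, a nonzero integer having modulus at least $1$. Let $j$ be the degree of $\Pi$ in the last variable. The leading coefficient has modulus at least $t^{D-j}$, outside a set which contributes at most $2(D-j)t(2R)^{\ell-1}$ to the volume. Where this lower bound holds, $|\Pi|<t^D$ forces the last variable to lie within $t$ of one of $j$ complex roots. This contributes at most $2jt(2R)^{\ell-1}$.

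Let $B_r(\varphi)$ be the matrix of the atoms whose windows lie in $\{0,\dots,2r-1\}^d$, with a row of ones appended. For some $C_0$, it has at most $\exp(C_0r^d)$ minors, each an integer polynomial in $\varphi$ of degree at most $C_0r^d$.

Apply (18), with $t=\exp(-2C_0r^d)$, to the minors that are not identically zero. The volumes of the exceptional sets are summable in $r$. We apply the Borel–Cantelli lemma for each integer $R$, and use algebraic independence for the finitely many remaining values of $r$. So, for almost every $\varphi$, there is $C$ such that every nonzero minor of every $B_r(\varphi)$ has modulus at least $\exp(-Cr^{2d})$.

Let $X$ be a submatrix of $B_r(\varphi)$ with full column rank. The product of its singular values is at least the modulus of any of its maximal minors. It has at most $Cr^d$ singular values, each at most $Cr^d$. After enlarging $C$, we get

$$\|Xz\|\ge\rho_1\|z\|\quad\forall z,\qquad\text{with }\rho_1=\exp(-Cr^{2d}).\tag{19}$$

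Choose $\rho=\exp(-C'r^{2d})$ such that $\rho\sqrt{2p(2r)^d}<\rho_1$. Consider the atoms of $A$ that are inner to a given box. They satisfy $\langle w,\psi_i\rangle\ge1-\rho>0$, so no two of them are opposite.

Suppose that they contain a circuit, with relation $z$ normalized by $\|z\|=1$. By Proposition 2, the corresponding columns of $B_r(\varphi)$ are independent. So (19) gives $|\sum z_i|\ge\rho_1$. On the other hand, $\Psi z=0$ gives

$$\Big|\sum_iz_i\Big|=\Big|\sum_is_iz_i\Big|\le\rho\sqrt{2p(2r)^d}<\rho_1,$$

a contradiction. These atoms are therefore independent. Applying (19) to their matrix shows that the box is $\rho$-regular. □
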